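# Averaging tails: a short proof that risk-sensitive MDPs are robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Osogami's theorem that a Markov decision process with an iterated coherent risk measure is equivalent to a robust one whose uncertainty set is specified by a concave function. The risk measure is an average of conditional tail expectations, and we take as the worst case the same average of the tail distributions. One inequality, $\mathsf E[\varphi\tau]\le\min\{\mathsf E\varphi,\mathsf E\tau\}$ for functions with values in $[0,1]$, shows that this distribution is admissible. Its equality case shows that no admissible distribution is worse. The two objectives then agree policy by policy, for discrete and continuous costs alike. We also include a direct proof of the companion theorem on exponential utility.

## 1 Introduction

A decision maker can be cautious about a Markov decision process (MDP) in two ways. A robust MDP distrusts the parameters and charges each policy its largest expected cost over a set of models [9, 11]. A risk-sensitive MDP trusts the parameters but replaces expectation by a risk measure [12, 15]. Osogami [13, Theorem 3] showed that the two lead to the same decisions when the risk measure is an iterated average of conditional tail expectations (CTEs) and the models are constrained through the quantiles of their likelihood ratios. Later equivalences cover more general risk measures [2, 17]. They take a dual representation of the risk measure as their input, whereas the substance of Osogami's theorem is an explicit representation of this kind.

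Our aim is to prove the theorem with as little machinery as possible. We know of three routes to the representation.

- The proof in [13] builds a distribution from increments of the concave function and explains its optimality with a figure. It computes the mean of this distribution by two exchanges of integration and summation, and imports Bellman optimality equations from [11, 12].
- Pichler [14, Theorem 10 and Remark 11] uses Fenchel–Moreau duality, the Hardy–Littlewood rearrangement inequality, and integration by parts. See [3] and [7, Section 4.6] for related treatments on atomless spaces.
- On a finite space, one can rewrite the risk measure as a Choquet integral, check submodularity, and apply the greedy theorem [6]. One then interpolates from constraints on events to constraints on quantiles.

Our contribution is to replace these steps by one inequality for a single tail, which we average together with its equality case. The averaged distribution has the required mean by definition, so the risk measure never has to be rewritten. Its admissibility and its optimality come from the same line. No duality theorem, submodularity, approximation, or Bellman optimality theorem is needed. See Section 2.

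The ingredients are classical. Mixtures of tail distributions appear in Cherny's description of the dual set of this risk measure [4]; see also [1] for finite mixtures. Lemma 2 uses the Neyman–Pearson argument, which [7] applies to a single CTE ([8] gives another elementary proof for that case). Comparing means through tail probabilities is standard for Choquet integrals, and the backward induction is the usual one for product uncertainty sets [9, 11, 15]. What we have not seen elsewhere is the joint verification of admissibility and optimality by averaging Lemma 1.

For completeness, we also prove the second equivalence of [13], between exponential utility and a Kullback–Leibler penalty. That argument is a known change of measure [5, 16], and we claim no novelty for it. See Section 3.

## 2 Robust form of iterated coherent risk measures

The states are divided by epoch into disjoint, finite or countable sets $\mathcal S_0,\dots,\mathcal S_N$. Taking an action $a\in\mathcal A(s)$ at $s\in\mathcal S_n$, $n<N$, produces a cost $C(s,a)$ and a next state $S'\in\mathcal S_{n+1}$. A *model* $(p,f)$ specifies the distribution $p(\cdot|s,a)$ of $S'$ and the distribution $f(\cdot|s,a)$ of $C(s,a)$ for every $(s,a)$. The nominal model is $(p_0,f_0)$. Costs need not be discrete.

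A policy $\pi$ assigns an action to each nonterminal state; policies with memory are discussed at the end of this section. We write $\tilde C(\pi)$ for the total cost from the starting state, which may belong to any epoch.

We first study one step. Let $\mu$ be a nominal probability measure, and let $\mathsf E$ without a subscript denote expectation under $\mu$. Let $Q_Y(u)=\min\{y:\mu(Y\le y)\ge u\}$ be the quantile function of a random variable $Y$. A *test* is a measurable function with values in $[0,1]$.

### 2.1 Special case of a single tail

Let $Y$ be integrable. For $0<\alpha<1$, the *$\alpha$-tail* of $Y$ is the test that selects the worst fraction $\alpha$ of the outcomes:

$$\tau_\alpha=\mathbf 1\{Y>c\}+\theta\,\mathbf 1\{Y=c\},\qquad c=Q_Y(1-\alpha).$$

Here $\theta\in[0,1]$ is chosen so that $\mathsf E\tau_\alpha=\alpha$, with $\theta=0$ if $\mu(Y=c)=0$. We set $\tau_1=1$. The *tail distribution* $q_\alpha$ has density $\tau_\alpha/\alpha$ with respect to $\mu$. The CTE is, by definition, the mean of $Y$ on this tail:¹

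$$\mathsf{CTE}_\alpha[Y]=\mathsf E_{q_\alpha}[Y].\tag{1}$$

**Lemma 1.** *For every test $\varphi$ and every $0<\alpha\le1$,*

$$\mathsf E_{q_\alpha}[\varphi]\le\min\{\mathsf E\varphi/\alpha,\,1\},\tag{2}$$

*with equality when $\varphi=\mathbf 1\{Y>y\}$ for some $y\in\mathbb R$.*

*Proof.* The product $\varphi\tau_\alpha$ is at most each of its factors, so $\mathsf E[\varphi\tau_\alpha]\le\min\{\mathsf E\varphi,\alpha\}$. When $\varphi=\mathbf 1\{Y>y\}$, the product equals one of its factors: it is $\varphi$ if $\alpha=1$ or $y\ge c$, and $\tau_\alpha$ otherwise. ∎

### 2.2 Relation between quantile constraints and linear constraints

Let $g:[0,1]\to[0,1]$ be concave, with $g(0)=0$ and $g(1)=1$. The uncertainty set $\mathcal U(\mu)$ of [13] consists of the probability measures $q\ll\mu$ whose likelihood ratio $Z=dq/d\mu$ satisfies

$$\int_{1-t}^1Q_Z(u)\,du\le g(t)\qquad\text{for }0<t<1.\tag{3}$$

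It contains $\mu$, because $g(t)\ge t$. These constraints can be put in the same form as (2).

**Lemma 2.** *A probability measure $q\ll\mu$ belongs to $\mathcal U(\mu)$ if and only if $\mathsf E_q[\varphi]\le g(\mathsf E\varphi)$ for every test $\varphi$.*

*Proof.* Tests of mean $0$ or $1$ impose no condition. For $0<t<1$, let $c=Q_Z(1-t)$. Every test of mean $t$ satisfies

$$\mathsf E_q[\varphi]=ct+\mathsf E[(Z-c)\varphi]\le ct+\mathsf E[(Z-c)^+]=\int_{1-t}^1Q_Z(u)\,du.$$

The last step holds because $Q_Z$ is nondecreasing and has the law of $Z$ under Lebesgue measure. The $t$-tail of $Z$ gives equality. Hence the left side of (3) is the largest value of $\mathsf E_q[\varphi]$ over tests of mean $t$. ∎

### 2.3 General case of a mixture of tails

A model is *admissible* if $p(\cdot|s,a)\in\mathcal U(p_0(\cdot|s,a))$ and $f(\cdot|s,a)\in\mathcal U(f_0(\cdot|s,a))$ for every $(s,a)$. The robust MDP started at $s$ minimizes

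$$\max_{(p,f)\text{ admissible}}\mathsf E_{p,f}[\tilde C(\pi)\mid s]\tag{4}$$

over $\pi$. So that these expectations are defined and finite, we assume that the cost at each epoch is integrable for every admissible model, policy, and starting state. Bounded costs have this property.

Let $H$ be the distribution function of a probability measure on $(0,1]$.² It defines the risk measure [10]

$$\mathsf{CRM}_H[Y]=\int\mathsf{CTE}_\alpha[Y]\,dH(\alpha).\tag{5}$$

The risk-sensitive MDP uses the nominal model and replaces each cost by $K(s,a)=\mathsf{CRM}_H[C(s,a)]$. It evaluates the sum of these values by applying $\mathsf{CRM}_H$ conditionally at each epoch, from the last to the first.

Adding a constant to $Y$ leaves its tails unchanged, so terms already incurred can be taken outside $\mathsf{CRM}_H$. The iterated risk from $s$ is therefore $w^\pi(s)$, where $w^\pi=0$ on $\mathcal S_N$ and

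$$w^\pi(s)=K(s,a)+\mathsf{CRM}_H[w^\pi(S')],\qquad a=\pi(s),\quad S'\sim p_0(\cdot|s,a).\tag{6}$$

For $s\in\mathcal S_0$, this is the objective written $\mathsf{ICRM}^{(N)}_H[\tilde K(\pi)]$ in [13].

**Theorem 1** (Osogami [13, Theorem 3], stated policy by policy). *Suppose that*

$$g'(t)=\int_t^1\frac1\alpha\,dH(\alpha)\qquad\text{for almost every }t\in(0,1).\tag{7}$$

*Then, for every policy $\pi$ and state $s$, the maximum (4) is attained and equals $w^\pi(s)$. In particular, the two MDPs have the same optimal values and the same optimal actions at every state.*

Condition (7) says that $g$ is the average of the bounds in Lemma 1. Indeed, $g$ is locally Lipschitz on $(0,1)$, and it is continuous at $1$ because $t\le g(t)\le1$. Integrating (7) from $t$ to $1$ thus gives $1-g(t)=\int(1-t/\alpha)^+\,dH(\alpha)$ for $t>0$. Together with $g(0)=0$, this means

$$g(t)=\int\min\{t/\alpha,\,1\}\,dH(\alpha)\qquad\text{for }0\le t\le1.\tag{8}$$

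Both the risk measure and the constraint are averages with respect to $H$, which suggests averaging the tails too.

*Proof of Theorem 1.* We first show that, if $Y$ is integrable under every member of $\mathcal U(\mu)$, then

$$\max_{q\in\mathcal U(\mu)}\mathsf E_q[Y]=\mathsf{CRM}_H[Y].\tag{9}$$

Let $q_H=\int q_\alpha\,dH(\alpha)$ be the average of the tail distributions of $Y$.³ Averaging Lemma 1 and using (8), we obtain

$$\mathsf E_{q_H}[\varphi]\le g(\mathsf E\varphi)\quad\text{for every test }\varphi,\text{ with equality for }\varphi=\mathbf 1\{Y>y\}.$$

By Lemma 2, the inequality says that $q_H\in\mathcal U(\mu)$. By Lemma 2 and the equality case, every $q\in\mathcal U(\mu)$ satisfies

$$q(Y>y)\le g\big(\mu(Y>y)\big)=q_H(Y>y)\qquad\text{for all }y.$$

Larger tail probabilities give a larger mean, so $\mathsf E_q[Y]\le\mathsf E_{q_H}[Y]$. The latter is $\mathsf{CRM}_H[Y]$ by the definitions (1) and (5). This proves (9).

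Now fix $\pi$ and write $v_{p,f}(s)=\mathsf E_{p,f}[\tilde C(\pi)\mid s]$. Starting from the nominal model and working backward, we construct an admissible $(p^\star,f^\star)$ such that

$$v_{p,f}\le w^\pi=v_{p^\star,f^\star}\qquad\text{for every admissible }(p,f).$$

On $\mathcal S_N$ all three functions vanish. Suppose that the claim holds on $\mathcal S_{n+1}$, and let $s\in\mathcal S_n$ and $a=\pi(s)$. Applying (9) to $C(s,a)$ and to $w^\pi(S')$ gives⁴

$$v_{p,f}(s)\le\mathsf E_f[C(s,a)]+\mathsf E_p[w^\pi(S')]\le K(s,a)+\mathsf{CRM}_H[w^\pi(S')]=w^\pi(s).$$

Let $f^\star(\cdot|s,a)$ and $p^\star(\cdot|s,a)$ be the two maximizers supplied by (9). These choices preserve admissibility and do not affect later epochs. For $(p^\star,f^\star)$ both inequalities are equalities, which completes the induction. ∎

When $H$ is concentrated at $\alpha$, Lemma 2 gives $\mathcal U(\mu)=\{q:q\le\mu/\alpha\}$. Thus Theorem 1 also contains Theorems 1 and 2 of [13].

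Allowing policies to depend on the history does not change the optimal actions. Define $w=0$ on $\mathcal S_N$ and

$$w(s)=\min_a W(s,a),\qquad W(s,a)=K(s,a)+\mathsf{CRM}_H[w(S')],$$

assuming as in [13] that the minima are attained. By Theorem 1, taking $a$ at $s$ and minimizing actions afterward has value $W(s,a)$ in both MDPs.

No policy that starts with $a$ does better. For the iterated risk, this follows by backward induction, since (9) shows that $\mathsf{CRM}_H$ is monotone. For the robust objective, use (9) at every state-action pair to choose one admissible model with

$$\mathsf E_{f^\star}[C(s,a)]+\mathsf E_{p^\star}[w(S')]=W(s,a)\ge w(s).$$

Taking expectations and summing along the trajectory shows that, in this model, every policy starting with $a$ has expected cost at least $W(s,a)$.

## 3 Robust form of expected exponential utilities

For $\gamma>0$, let $\mathsf{ERM}_\gamma[Y]=\gamma^{-1}\ln\mathsf E[e^{\gamma Y}]$, computed in the nominal model. Let $L(s,a)=\mathsf{ERM}_\gamma[C(s,a)]$, and let $\tilde L(\pi)$ be the sum of these values along the trajectory. We fix $\pi$ and suppress it and its actions in the notation.

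Assume that $\mathsf E_{p_0,f_0}[(1+|\tilde C|)e^{\gamma\tilde C}\mid s]<\infty$ for every $s$, as holds for bounded costs. The robust MDP now allows every model with $p\ll p_0$ and $f\ll f_0$ under which $\tilde C$ is integrable. From $s\in\mathcal S_n$, such a model incurs the Kullback–Leibler penalty

$$D_{p,f}(s)=\mathsf E_p\left[\sum_{i=n}^{N-2}\mathrm{KL}\big(p(\cdot|S_i)\,\|\,p_0(\cdot|S_i)\big)+\sum_{i=n}^{N-1}\mathrm{KL}\big(f(\cdot|S_i)\,\|\,f_0(\cdot|S_i)\big)\,\middle|\,s\right].$$

**Theorem 2** (Osogami [13, Theorems 4 and 5]).⁵ *For every policy and every state $s$,*

$$\mathsf{ERM}_\gamma[\tilde L\mid s]=\mathsf{ERM}_\gamma[\tilde C\mid s]=\max_{p,f}\left\{\mathsf E_{p,f}[\tilde C\mid s]-\gamma^{-1}D_{p,f}(s)\right\},\tag{10}$$

*where each cost and next state are drawn independently given the current state. In particular, the corresponding MDPs have the same optimal actions.*

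*Proof.* Let $z(s)=\mathsf E_{p_0,f_0}[e^{\gamma\tilde C}\mid s]$. Conditioning on the sequence of states gives the first equality in (10). Conditioning on the first step gives $z(s)=e^{\gamma L(s)}\sum_{s'}p_0(s'|s)z(s')$, with $z=1$ on $\mathcal S_N$. Hence

$$f^\star(dx|s)=e^{\gamma(x-L(s))}f_0(dx|s),\qquad p^\star(s'|s)=\frac{e^{\gamma L(s)}z(s')}{z(s)}\,p_0(s'|s)$$

are probability distributions.

Let $P$, $P_0$ and $P^\star$ be the laws of the states and costs at epochs $n,\dots,N-1$, started at $s$, under $(p,f)$, $(p_0,f_0)$ and $(p^\star,f^\star)$. The likelihood ratios telescope to $dP^\star/dP_0=e^{\gamma\tilde C}/z(s)$. In particular, $\tilde C$ is integrable under $P^\star$.

Since $\ln(dP/dP_0)$ is the sum of the one-step log-likelihood ratios, its mean under $P$ is $D_{p,f}(s)$. By Jensen's inequality,

$$0\le\mathrm{KL}(P\|P^\star)=D_{p,f}(s)-\gamma\,\mathsf E_{p,f}[\tilde C\mid s]+\ln z(s),$$

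with equality for $(p,f)=(p^\star,f^\star)$. This is the second equality in (10). ∎

## 4 Conclusion

The equivalence for iterated coherent risk measures follows from an inequality for a single tail, because both the inequality and its equality case survive averaging. The proof also describes the worst case. For each cost and each transition, the adversary draws a level $\alpha$ from $H$ and then samples from the worst fraction $\alpha$ of the nominal outcomes.

Each use of (9) involves one distribution at one state-action pair. The same proof therefore applies when $(g,H)$ varies with the state and action, or differs between costs and transitions.

## Footnotes

¹ Our $\alpha$ is the mass of the tail, as in equations (7), (20) and (29) of [13]. Equation (6) there uses the mass $1-\alpha$, and the theorem fails under that reading. For example, concentrate $H$ at $1/4$, and let a cost be $1$ with probability $1/4$ and $0$ otherwise. Its worst-case mean is $1$, while its mean on the tail of mass $3/4$ is $1/3$. The two criteria would rank it differently against a sure cost of $1/2$.

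² For finite supports, $H$ may also have an atom at $0$, with $\mathsf{CTE}_0[Y]$ the maximum of $Y$ on the support. Take the tail distribution at level $0$ to be $\mu$ conditioned on that maximum, and read $\min\{t/0,1\}$ as $\mathbf 1\{t>0\}$. Lemma 1, equation (8), and the proof of Theorem 1 remain valid.

³ The threshold $c$ and the weight $\theta$ are Borel functions of $\alpha$, so $q_H$ is a well-defined probability measure with $q_H\ll\mu$.

⁴ The variable $w^\pi(S')$ is integrable under every admissible $p(\cdot|s,a)$. By the induction hypothesis, it is the conditional mean of the remaining cost in the admissible model that uses $p$ at $s$ and $(p^\star,f^\star)$ afterward.

⁵ The weight of the penalty is printed as $\gamma$ in [13] and should be $1/\gamma$. By (10), the weight $\gamma$ corresponds to $\mathsf{ERM}_{1/\gamma}$. For $\gamma\ne1$, this and $\mathsf{ERM}_\gamma$ assign different values to a fair coin, so they rank it differently against some sure cost.
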